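# Exact and Efficient Covariate-Adjusted Inference for the Area Under the Mean Cumulative Function

Claude

*Autonomous unpublished manuscript*

## Abstract

The area under the curve (AUC) of the mean cumulative function summarizes the burden of recurrent events in a trial. Sun et al. (2024) proved that a linearly adjusted statistic for the ratio of two AUCs is asymptotically standard normal under covariate-adaptive randomization. We strengthen this to a finite-sample result and reduce the variance. When the burden per patient has a known cap, our statistic coincides with an exactly standard normal variable outside an observable event of explicitly bounded probability. The resulting intervals have at least nominal coverage for every sample size, censoring distribution and covariate-adaptive scheme. An explicit error bound covers unbounded counts. The asymptotic variance never exceeds that of Sun et al., and it attains the semiparametric efficiency bound when censoring is also assumed independent of the covariates. Guaranteed coverage is compatible with this first-order precision at all confidence levels if and only if the cap is $o(\sqrt n)$.

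**Keywords:** Area Under the Curve · Covariate-Adaptive Randomization · Finite-Sample Inference · Recurrent Events · Semiparametric Efficiency

## 1 Introduction

Patients with chronic disease may be hospitalized many times before they die or leave a study. The AUC of the mean cumulative function (Claggett et al., 2022) reflects both the number and the timing of these events. It needs no proportional rates model and can be estimated by the method of Ghosh and Lin (2000).

Building on Ye et al. (2024), Sun et al. (2024) regress the influence function of this estimator on baseline covariates. Their Theorem 1 states that the studentized log ratio of AUCs converges to $N(0,1)$ under simple and covariate-adaptive randomization, with no increase in variance over the unadjusted analysis. The theorem gives no guarantee at a given sample size. Even for a sample mean, a one-sided Wald test typically has level error of order $n^{-1/2}$ with skewed data (Hall, 1992). The adjustment also ignores what a censored patient's past events reveal about later ones.

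Existing work treats these issues separately. Event histories improve precision in Cortese and Scheike (2022, 2026) and Rytgaard and van der Laan (2024). Kim et al. (2026) and Zhai and Hu (2026) study censored outcomes under stratified or covariate-adaptive designs. All of these results are asymptotic. Romano and Wolf (2000) combine finite-sample coverage with efficiency for the mean of bounded, uncensored data. Fay et al. (2013) guarantee coverage for one survival probability under progressive type II censoring. We know of no earlier method for the AUC that combines finite-sample validity and efficiency when the censoring distribution and the randomization scheme are both unspecified.

We construct such a method. It turns the trial into independent blocks with exactly unbiased adjusted estimating equations, and then maps those equations to a normal pivot. Several ingredients have precedents.

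- Rearranging patients within strata and arms is a proof device in Bugni et al. (2018).
- Our unbiasedness argument extends the redistribution of Kaplan–Meier mass (Efron, 1967; Gill, 1980).
- Censoring augmentation comes from Robins and Rotnitzky (1992); see also Lu and Tsiatis (2008). Choosing it by variance minimization follows Rubin and van der Laan (2008).
- The last step is a bet that tracks the conditional rejection probability of a Gaussian test. This idea underlies the game-theoretic central limit theorem of Shafer and Vovk (2001). Related methods include Waudby-Smith and Ramdas (2024), Koning and van Meer (2025), Voráček and Orabona (2025) and, cited from memory, work of Martinez-Taboada and Ramdas on Gaussian-efficient betting. We claim no novelty for efficient inference on a bounded, uncensored mean.

Section 2 gives the method and the theorems, Section 3 gives examples, and Section 4 discusses limitations. Proofs are in the Supplementary Materials.

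## 2 Area Under the Mean Cumulative Function

### 2.1 Data and estimand

The $n$ patients are independent and identically distributed (i.i.d.). Each has a covariate vector $X$ and a stratum $Z$, which is a function of $X$ with finitely many values and $p_z=\mathbb P(Z=z)>0$.

Under arm $j\in\{0,1\}$, let $N_j^*$ count recurrent events, with none after the death time $D_j$. Let $C_j$ be the censoring time and $T_j=C_j\wedge D_j$. We observe $X$, the assignment $I$ and, for $j=I$, the data $N_j^*(\cdot\wedge C_j)$, $T_j$ and $\mathbb I(D_j\le C_j)$. The target allocation proportions are $\pi_0,\pi_1>0$.

For a horizon $\tau$, define the accumulated, total and remaining burden by
$$
Y_j(u)=\int_{(0,u]}(\tau-s)\,dN_j^*(s),\qquad Y_j=Y_j(\tau),\qquad \rho_j(u)=Y_j-Y_j(u).
$$
The AUC is $U_j=\mathbb EY_j\in(0,\infty)$, and the estimand is $R=\log(U_1/U_0)$.

Choose a subvector $X^\circ$ of $X$, possibly empty. The history at time $u$ is $H_j(u)=\{X^\circ,N_j^*(\cdot\wedge u)\}$. We use three conditions.

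**(C1)** $C_j$ is independent of $(X^\circ,N_j^*,D_j)$.

**(C2)** Given $Z_1,\dots,Z_n$, the assignments are independent of all covariates and potential event, death and censoring data.

**(C3)** $\mathbb EY_j^2<\infty$, $\mathbb P(T_j\ge\tau)>0$, and $C_j$ has no atom in $[0,\tau)$.

With $X^\circ$ empty, (C1) is the independent censoring assumed by the unadjusted analysis. Condition (C2) covers simple randomization, stratified permuted blocks and minimization. Condition (C3) is needed only for asymptotic statements.

### 2.2 Exact Covariate Adjustment

#### 2.2.1 Preparation

We first define the variance to be attained. Assume (C3), and put $G_j(u)=\mathbb P(C_j\ge u)$ and $\Lambda_j=-\log G_j$. The censoring martingale is
$$
M_j^C(u)=\mathbb I(C_j\le u,\ C_j<D_j)-\int_0^u\mathbb I(C_j\ge s,\ D_j>s)\,d\Lambda_j(s).
$$
For a process $\varrho$ determined by $(X^\circ,N_j^*,D_j)$, write
$$
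a_j(\varrho)=\int_{[0,\tau)}\big[\varrho(u)-\mathbb E\{\varrho(u)\mid D_j>u\}\big]\,dM_j^C(u).
$$
The Ghosh–Lin estimator of $U_j$ has influence function $\psi_j=Y_j-U_j-a_j(\rho_j/G_j)$, as Lemma 3 shows.

An *adjustment* is a triple $f=(f_*,f_0,f_1)$ of bounded measurable functions $f_*(X)$ and $f_j\{u,H_j(u)\}$. Define
$$
\chi_j(f)=\frac{\psi_j}{U_j}-\{f_*(X)-\mathbb Ef_*(X)\}-a_j(f_j),
$$
$$
\sigma^2(f)=\sum_j\frac{\mathbb E\chi_j(f)^2}{\pi_j},\qquad \sigma_*^2=\inf_f\sigma^2(f).
$$
On the scale of $\sqrt n$ times the estimation error, the unadjusted variance under simple randomization is $\sigma_L^2=\sigma^2(0)$. The variance of Sun et al. is
$$
\sigma_{CL}^2=\sigma_L^2-\frac{\beta^T\operatorname{Var}(X)\beta}{\pi_0\pi_1},\qquad \beta=\pi_0\beta_1+\pi_1\beta_0,
$$
where $\beta_j$ is the population regression coefficient of $\psi_j/U_j$ on $X$.

#### 2.2.2 Covariate-Adjusted Block AUCs

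The method has four tuning constants: a block size $b$, a burden cap $B>0$, an integer $d\ge2$ and a reserve fraction $\epsilon\in(0,1)$. Write $b=b_0+b_1$, where the $b_j$ are positive integers with $|b_j-\pi_jb|<1$. Let $K'$ be the largest integer such that $K'b_j\le(1-\epsilon)\pi_jn$ for both arms.

**Forming blocks.** Lay out $K'$ blocks of $b$ slots. In each block, label the first $b_0$ slots with arm 0 and the rest with arm 1. Queue the patients of each stratum and arm in order of enrolment. For $s=1,\dots,K'b$, fill slot $s$ with the next unused patient who has the slot's arm and belongs to stratum $Z_s$, the stratum of the $s$th enrolled patient.

A *group* consists of the patients of one arm in one block. Its risk set is $\mathcal R(u)=\{i:C_i\ge u,\ D_i>u\}$. The group is *exhausted* if, at some $u<\tau$, all members of a nonempty risk set are censored. Let $\mathcal E$ be the observable event that all slots are filled and no group is exhausted.

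For the group of arm $j$ in block $k$, compute the Ghosh–Lin estimate
$$
\hat U_{kj}=\sum_i\int_{(0,\tau]}\frac{\hat S(u-)\,\mathbb I(T_i\ge u)}{\sum_l\mathbb I(T_l\ge u)}\,dY_i(u), \tag{1}
$$
where $\hat S$ is the group's right-continuous Kaplan–Meier curve. Also compute
$$
A_{kj}(f)=\frac1{b_j}\sum_i f_*(X_i)+\frac1{b_j}\sum_{i:\,C_i<D_i\wedge\tau}\big[f_j\{C_i,H_i(C_i)\}-\bar f_j(C_i)\big], \tag{2}
$$
where $\bar f_j(u)$ averages $f_j\{u,H_l(u)\}$ over $l\in\mathcal R(u)$. Put $A_k=A_{k1}-A_{k0}$ and $\lambda(r)=e^r/(1+e^r)$. The estimating function for a candidate log ratio $r$ is
$$
\xi_k(r,f)=\{1-\lambda(r)\}\hat U_{k1}-\lambda(r)\hat U_{k0}-A_k(f).
$$

**Choosing the adjustment.** The first $K_0=\lceil K'/d\rceil$ blocks form a pilot sample. A *pilot rule* is any measurable rule that uses them to choose an adjustment $\hat f$ bounded by $d$ and a scale $\hat s>0$.

For efficiency we use the following *least-squares rule*. Fix countable algebras generating the $\sigma$-fields of $X$ and of $\{u,H_j(u)\}$. Enumerate as $e_1,e_2,\dots$ the triples with one component the indicator of a set in its algebra and the other components zero. Let $\hat\lambda$ be the pilot mean of $\hat U_{k1}$ divided by that of $\hat U_{k0}+\hat U_{k1}$, with $0/0=1/2$. Choose $\hat f$ to minimize
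$$
\hat s^2(f)=\frac b{K_0}\sum_{k\in\text{pilot}}\{(1-\hat\lambda)\hat U_{k1}-\hat\lambda\hat U_{k0}-A_k(f)\}^2
$$
over $f=\sum_{l\le d}\theta_le_l$ with $\sum_l|\theta_l|\le d$. Set $\hat s=\max\{\hat s(\hat f),1/n\}$.

Renumber the remaining $K=K'-K_0$ blocks as $1,\dots,K$. With bars denoting averages over these blocks, the point estimate is
$$
\hat R=\log\frac{\bar U_1-\bar A(\hat f)}{\bar U_0+\bar A(\hat f)},
$$
set to zero if undefined. It solves $\sum_k\xi_k(r,\hat f)=0$.

#### 2.2.3 The Pivot and Its Properties

Put $L=B(1+\log b)+6d$, and let $[x]_L$ denote $x$ clipped to $[-L,L]$. Define
$$
\eta_k(r)=\frac{\sqrt{b/K}}{\hat s}\,[\xi_k(r,\hat f)]_L,\qquad \kappa=\frac{\sqrt{b/K}}{\hat s}\,L,
$$
so that $|\eta_k|\le\kappa$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For $p\in[0,1]$, set
$$
g_k(p)=\min\left\{\frac{\phi\{\Phi^{-1}(p)\}}{\sqrt{1-(k-1)/K}},\ \frac{p\wedge(1-p)}{2\kappa}\right\},\qquad F_k(p)=p+g_k(p)\eta_k(r). \tag{3}
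$$
The function $g_k$ is concave, vanishes at 0 and 1, and is at most $\{p\wedge(1-p)\}/(2\kappa)$. It is therefore $1/(2\kappa)$-Lipschitz, so $F_k$ is an increasing bijection of $[0,1]$. Our statistic is
$$
\mathcal T(r,v)=-\Phi^{-1}\{F^{-1}(v)\},\qquad F=F_K\circ\cdots\circ F_1,\quad 0<v<1. \tag{4}
$$
It is decreasing in $v$. It is nondecreasing in each $\eta_k$, and hence nonincreasing in $r$.

Let $V$ be an independent uniform variable on $(0,1)$. Put $z_\alpha=\Phi^{-1}(1-\alpha)$, $v_n=1/\log\{e^2+\sqrt n/(bL)\}$ and $z'=z_{(1-v_n)\alpha/2}$. On $\mathcal E$, define a randomized and a nonrandomized interval by
$$
\mathcal I_V=\{r:|\mathcal T(r,V)|\le z_{\alpha/2}\},\qquad
\mathcal I=\{r:\mathcal T(r,1-v_n)\le z',\ \mathcal T(r,v_n)\ge-z'\}.
$$
Outside $\mathcal E$, or if $K=0$, both intervals are the whole line.

Let $n_{zj}$ count the patients in stratum $z$ and arm $j$. The tail of the burden and the imbalance of the design enter through
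$$
\Delta_n=\frac nB\max_j\mathbb E\{Y_j\mathbb I(Y_j>B)\},\qquad
\iota_n=\mathbb P\{n_{zj}<(1-\epsilon/2)np_z\pi_j\text{ for some }z,j\}.
$$

**Theorem 1 (finite samples).** *Assume (C1) and (C2). For every $n$, every choice of tuning constants with $K\ge1$ and every pilot rule, there is a random variable $\tilde{\mathcal T}$, on an extended probability space, that equals $\mathcal T(R,V)$ on $\mathcal E$ and satisfies*
$$
\sup_x|\mathbb P(\tilde{\mathcal T}\le x)-\Phi(x)|\le\Delta_n/4 .
$$
*In particular, $\tilde{\mathcal T}$ is exactly $N(0,1)$ if $Y_0,Y_1\le B$. Moreover,*
$$
\mathbb P(R\in\mathcal I)\ge1-\alpha-\Delta_n,\qquad
-\frac{\Delta_n}2\le\mathbb P(R\in\mathcal I_V)-(1-\alpha)\le\frac{\Delta_n}2+\mathbb P(\mathcal E^c),
$$
*and*
$$
\mathbb P(\mathcal E^c)\le\iota_n+\sum_{z,j}e^{-n\epsilon^2p_z^2\pi_j/2}+K'\sum_j\mathbb P(T_j<\tau)^{b_j}. \tag{5}
$$

These guarantees cost nothing to first order.

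**Theorem 2 (large samples).** *Assume (C1)–(C3) and $\sigma_*>0$, and use the least-squares rule. Suppose that*
$$
\frac b{\log n}\to\infty,\quad d\to\infty,\quad \frac{d^2}b\to0,\quad \frac{b(B\log b+d^4)}{\sqrt n}\to0,\quad \epsilon\to0,\quad n\epsilon^2\to\infty, \tag{6}
$$
*and that $\Delta_n+\iota_n\to0$. Then $\mathbb P(\mathcal E)\to1$ and*
$$
\sqrt n(\hat R-R)\xrightarrow{d}N(0,\sigma_*^2),\qquad \mathcal T(R,V)=\frac{\sqrt n(\hat R-R)}{\sigma_*}+o_p(1).
$$
*Both intervals have endpoints $\hat R\pm z_{\alpha/2}\sigma_*/\sqrt n+o_p(n^{-1/2})$.*

Whenever $n_{zj}/n\to p_z\pi_j$ in probability, $\iota_n\to0$ for $\epsilon$ decreasing slowly enough. If within-stratum imbalances are $O_p(\sqrt n)$, every $\epsilon$ in (6) works. This includes minimization under the conditions of Hu and Zhang (2020).

**Proposition 1 (efficiency gain).** *Under (C1) and (C3), with $X$ square integrable, $\sigma_*^2\le\sigma_{CL}^2\le\sigma_L^2$. If $C_j$ is in fact independent of $(X,N_j^*,D_j)$ in both arms, then*
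$$
\begin{aligned}
\sigma_*^2={}&\operatorname{Var}\left\{\frac{\mathbb E(Y_1\mid X)}{U_1}-\frac{\mathbb E(Y_0\mid X)}{U_0}\right\}+\sum_j\frac{\mathbb E\operatorname{Var}(Y_j\mid X)}{\pi_jU_j^2}\\
&+\sum_j\frac1{\pi_jU_j^2}\int_0^\tau\mathbb E\big[\mathbb I(D_j>u)\operatorname{Var}\{Y_j\mid H_j(u),D_j>u\}\big]\frac{d\Lambda_j(u)}{G_j(u)}.
\end{aligned}\tag{7}
$$
*In this case $\sigma_*^2<\sigma_{CL}^2$ whenever, for some $j$, $\mathbb E\{\rho_j(u)\mid H_j(u),D_j>u\}$ has positive variance among survivors on a set of times of positive $\Lambda_j$-measure.*

For $X^\circ=X$, (7) is the variance of the optimally augmented inverse probability weighted estimator. This is the known semiparametric efficiency bound under simple randomization (Robins and Rotnitzky, 1992; for recurrent events, Rytgaard and van der Laan, 2024).

Some restriction on the tail is unavoidable for finite-sample inference on a mean (Bahadur and Savage, 1956). The last result determines how weak it can be. Given $B_n\to\infty$, call an interval *honest* if its coverage is at least $1-\alpha$ for every $n$ and every law satisfying (C1) with $Y_0,Y_1\le B_n$.

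**Theorem 3 (sharp cap).** *Assume (C2).*

*(a) If $B_n=o(\sqrt n)$, then for every $\alpha$ and every $\epsilon$ as in (6) there is an honest, nonrandomized interval with the following property. Its endpoints have the expansion in Theorem 2 under every fixed law with bounded burdens that satisfies (C1), (C3), $\sigma_*>0$ and $\iota_n\to0$.*

*(b) Conversely, fix a law with bounded burdens satisfying (C1), and an estimator with $\sqrt n(\check R-R)\xrightarrow{d}N(0,\sigma^2)$ under that law, where $\sigma>0$. If for every $\alpha$ some honest interval has endpoints $\check R\pm z_{\alpha/2}\sigma/\sqrt n+o_p(n^{-1/2})$, then $B_n=o(\sqrt n)$.*

## 3 Examples

Assume (C1)–(C3) and $\sigma_*>0$. Take $\epsilon=n^{-1/4}$ and $d=1+\lceil(\log b)^{1/4}\rceil$, and set $\mathcal T=0$ outside $\mathcal E$. Consider simple randomization or stratified permuted blocks of fixed length. Hoeffding's inequality gives $\iota_n=O(e^{-c\sqrt n})$, where $c>0$ denotes a constant depending on the law and the design. Each choice below satisfies (6), so the variance $\sigma_*^2$ is attained.

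### 3.1 Bounded Counts

If a patient contributes at most $N_{\max}$ events, take $B=\tau N_{\max}$ and $b\sim\sqrt n/\log^2n$. Coverage is at least $1-\alpha$ for every $n$. By (5), the total variation distance between $\mathcal T(R,V)$ and $N(0,1)$ is
$$
O\{\exp(-c\sqrt n/\log^2n)\}.
$$

### 3.2 Unbounded Counts

Suppose the number of events has a finite exponential moment, as Poisson and negative binomial counts do. With $b\sim B\sim n^{1/5}$, the Kolmogorov distance from $N(0,1)$ is $O\{\exp(-cn^{1/5})\}$. If all moments are finite, the same choice gives an error smaller than every power of $1/n$.

If only $\mathbb EY_j^{2+\delta}<\infty$ for some $\delta>0$, take $b\sim\log^2n$ and $B=\sqrt n/\log^3n$. Then $\Delta_n=O(n/B^{2+\delta})\to0$, and Theorem 2 still applies.

## 4 Discussion

An unconditional estimand, freedom from outcome models and validity under covariate-adaptive randomization are compatible with finite-sample coverage and efficient large-sample width. The coverage guarantee needs no balance or positivity condition, and it holds however poorly the adjustment is fitted.

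The results concern a new statistic and do not make the Wald statistic of Sun et al. exact. Exact normality uses one auxiliary uniform variable, although guaranteed coverage does not. The method also depends on enrolment order and leaves a vanishing fraction of outcomes unused.

Efficiency is proved for each fixed law, and the constants have not been optimized. Our width guarantee requires $bL$ to be small relative to $\sqrt n$, which may take far more patients than a typical trial enrols. We report no simulations and claim no gain in power at moderate sample sizes.

# Supplementary Materials

## A Proof of Theorem 1

This section uses only that $Y_j(\cdot)$ starts at zero, is nondecreasing and right-continuous, is observed until censoring, and is constant after death. It therefore also applies to capped burdens $Y_j(\cdot)\wedge B$.

Extend queue $(z,j)$ with infinitely many independent fictitious patients, drawn from the law of $(X,N_j^*,D_j,C_j)$ given $Z=z$. Every slot can now be filled.

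**Lemma 1.** *The slot contents are independent, and a slot of arm $j$ has the unconditional law of $(X,N_j^*,D_j,C_j)$.*

*Proof.* Given all strata and assignments, each slot takes a fixed queue position, and different slots take different patients. By (C2), their contents are conditionally independent. Slot $s$, of arm $j$, has the law of the arm-$j$ data given $Z=Z_s$. This conditional law does not involve the assignments. Integrating over the i.i.d. variables $Z_s$ proves the claim. ∎

Consider one group of size $m$, and omit its indices. If it is exhausted, cancel the censorings that exhaust it and follow those patients to death or $\tau$. Let $\tilde U$ be the resulting value of (1). If it is not exhausted, let $\tilde U=\hat U$.

**Lemma 2.** *We have $\mathbb E\tilde U=U$ and $0\le\tilde U\le(1+\log m)\max_iY_i$. For fixed $f$, the second sum in (2) has mean zero.*

*Proof.* Let $t_1<t_2<\cdots$ be the distinct observed censoring times before $\tau$. Write $\mathcal R_l=\mathcal R(t_l)$, and let $\mathcal S_l\subseteq\mathcal R_l$ be the patients censored at $t_l$.

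Let $Q_l$ be the estimate (1) with all censorings after $t_l$ cancelled. Let $Q_0=\bar Y$ be the estimate with no censoring. Between censorings, deaths reduce $\hat S$ and the number at risk in the same proportion, so each remaining patient's weight in (1) is constant. After $t_l$, the mass $\hat S(t_l)$ is thus shared equally over $\mathcal R_l$ in $Q_{l-1}$, and over $\mathcal R_l\setminus\mathcal S_l$ in $Q_l$. Telescoping gives
$$
\tilde U=\bar Y+\sum_{l:\,\mathcal S_l\ne\mathcal R_l}\hat S(t_l)\Big\{\operatorname*{ave}_{i\in\mathcal R_l\setminus\mathcal S_l}\rho_i(t_l)-\operatorname*{ave}_{i\in\mathcal R_l}\rho_i(t_l)\Big\}. \tag{8}
$$

Condition on all $(X_i^\circ,N_i^*,D_i)$, on $(t_{l'},\mathcal S_{l'})_{l'<l}$, and on $t_l$ and $|\mathcal S_l|$. These determine $\mathcal R_l$ and $\hat S(t_l)$. Permuting the censoring times within $\mathcal R_l$ preserves the conditioning variables. By (C1), it also preserves the joint law. Hence $\mathcal S_l$ is a uniformly distributed subset of $\mathcal R_l$ of its given size. The $l$th term of (8) therefore has conditional mean zero, as does the contribution of $t_l$ to (2).

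Finally, the $l$th term of (8) is at most $\max_iY_i$ times
$$
\frac{|\mathcal S_l|}{|\mathcal R_l|}\le\log\frac{|\mathcal R_l|}{|\mathcal R_l\setminus\mathcal S_l|}.
$$
Since $\mathcal R_{l+1}\subseteq\mathcal R_l\setminus\mathcal S_l$, these logarithms sum to at most $\log m$. Nonnegativity follows from (1). ∎

*Proof of Theorem 1.* Apply the pilot rule to the filled slots. Use tildes for quantities computed with $\tilde U_{kj}$ in the main blocks, and put $\tilde{\mathcal T}=\tilde{\mathcal T}(R,V)$. On $\mathcal E$, these quantities equal their observed versions.

Condition on the pilot. By Lemmas 1 and 2, the variables $\tilde\xi_k(R,\hat f)$ are i.i.d. with mean
$$
\{1-\lambda(R)\}U_1-\lambda(R)U_0=0.
$$
Since $|A_k(\hat f)|\le6d$, Lemma 2 also gives, for every $r$,
$$
\mathbb E\{|\tilde\xi_k(r,\hat f)|-L\}_+\le(1+\log b)\,b\max_j\mathbb E(Y_j-B)_+\le\frac{L\Delta_n}K. \tag{9}
$$
Thus $|\mathbb E\tilde\eta_k(R)|\le\kappa\Delta_n/K$. Since $g_k\le1/(4\kappa)$, independence of the blocks yields $|\mathbb E\tilde F(p)-p|\le\Delta_n/4$ for every $p$. The first assertion follows from
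$$
\mathbb P(\tilde{\mathcal T}\ge x)=\mathbb P\big[V\le\tilde F\{\Phi(-x)\}\big]=\mathbb E\tilde F\{\Phi(-x)\}.
$$

The event $R\in\mathcal I_V$ is the union of $\mathcal E^c$ and $\{|\tilde{\mathcal T}|\le z_{\alpha/2}\}$, which gives its two bounds. For $\mathcal I$, monotonicity in $v$ and independence of $V$ give
$$
(1-v_n)\,\mathbb P\{\tilde{\mathcal T}(R,1-v_n)>z'\}\le\mathbb P(\tilde{\mathcal T}>z')\le(1-v_n)\frac\alpha2+\frac{\Delta_n}4.
$$
The other tail is symmetric. Since $v_n\le1/2$, noncoverage is at most $\alpha+\Delta_n$.

For (5), the demand on queue $(z,j)$ is binomial with parameters $K'b_j$ and $p_z$. By Hoeffding's inequality, it exceeds $(1-\epsilon/2)np_z\pi_j$ with probability at most $e^{-n\epsilon^2p_z^2\pi_j/2}$. Some supply falls below this level with probability $\iota_n$. Lastly, a group can be exhausted only if all its members have $T_i<\tau$. ∎

## B Linearization and the Pilot Rule

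Assume (C1)–(C3) and (6).

**Lemma 3.** *For a group of size $m\to\infty$,*
$$
\mathbb E\Big\{\sqrt m(\tilde U-U)-m^{-1/2}\sum_i\psi_i\Big\}^2\to0.
$$
*For $f$ bounded by $d$, the second term of (2) differs from the group average of $a_j(f_j)$ by $O(d/m)$ in $L^2$, uniformly in $f$.*

*Proof.* Use the filtration that reveals all $(X_i^\circ,N_i^*,D_i)$ at time zero. The $M_i^C$ are orthogonal martingales with predictable variations $\int\mathbb I\{i\in\mathcal R(u)\}d\Lambda(u)$. Put $\nu(u)=|\mathcal R(u)|$, and let bars on processes denote risk-set averages. Censorings are untied, so (8) becomes
$$
\tilde U=\bar Y-\frac1m\sum_i\int\omega(\rho_i-\bar\rho)\,dM_i^C,\qquad \omega(u)=\frac{m\hat S(u)}{\nu(u)-1},
$$
with $\omega(u)=0$ if $\nu(u)<2$. The compensators cancel because the residuals sum to zero over the risk set. The second term of (2) is likewise $m^{-1}\sum_i\int(f_{ji}-\bar f_j)\,dM_i^C$, where $f_{ji}(u)=f_j\{u,H_i(u)\}$.

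Let $\varrho$ be either $\rho$ or $f_j$, with mean $\varrho^\circ(u)$ given $D>u$. For a deterministic $\omega_0$,
$$
\sum_{i\in\mathcal R}\{\omega(\varrho_i-\bar\varrho)-\omega_0(\varrho_i-\varrho^\circ)\}^2
=(\omega-\omega_0)^2\sum_{i\in\mathcal R}(\varrho_i-\bar\varrho)^2+\omega_0^2\nu(\bar\varrho-\varrho^\circ)^2.
$$
Condition on $\mathcal R(u)$ and the data of patients outside it. Then $\omega(u)$ is fixed, and the $\varrho_i(u)$ in the risk set are i.i.d. with the law of $\varrho(u)$ given $D>u$. By the martingale isometry, $m$ times the mean squared linearization error is at most
$$
\int_0^\tau\operatorname{Var}\{\varrho(u)\mid D>u\}\Big[\mathbb E\{\omega(u)-\omega_0(u)\}^2+\frac{\omega_0(u)^2}m\Big]d\Lambda(u). \tag{10}
$$

For $\varrho=f_j$, replace both weights by 1. The bound is $d^2\Lambda(\tau)/m$, which proves the second assertion.

For $\varrho=\rho$, take $\omega_0=1/G$. The variance in (10) is at most $\mathbb EY^2/\mathbb P(T\ge\tau)$. Kaplan–Meier consistency gives $\omega(u)\to1/G(u)$ in probability. Also $\omega\le2m/\nu$ when $\nu\ge2$, and $\nu(u)$ is binomial with success probability at least $\mathbb P(T\ge\tau)$. Hence $\mathbb E\omega(u)^4$ is bounded uniformly in $m$ and $u<\tau$. Dominated convergence shows that (10) tends to zero. ∎

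Give pairs $\chi=(\chi_0,\chi_1)$ the Hilbert norm $\|\chi\|^2=\sum_j\mathbb E\chi_j^2/\pi_j$. The closure of the affine set $\{\chi(f)\}$ has a unique element $\chi^*$ of least norm, and
$$
\|\chi(f)-\chi^*\|^2=\sigma^2(f)-\sigma_*^2. \tag{11}
$$
For one block, put $\mathbb G\chi=\sqrt b(\bar\chi_1-\bar\chi_0)$, where the bars are group averages. For centred $\chi$, $\mathbb E(\mathbb G\chi)^2=\{1+O(1/b)\}\|\chi\|^2$. Let $\gamma=U_0U_1/(U_0+U_1)$. Lemma 3 and $d^2/b\to0$ imply
$$
\sup_{|f|\le d}\big\|\sqrt b\,\tilde\xi_k(R,f)-\gamma\,\mathbb G\chi(f/\gamma)\big\|_{L^2}\to0. \tag{12}
$$
For fixed centred $\chi$, the variables $(\mathbb G\chi)^2$ are uniformly integrable, by the central limit theorem and convergence of second moments.

**Lemma 4.** *The least-squares rule satisfies $\sigma(\hat f/\gamma)\to\sigma_*$ and $\hat s\to\gamma\sigma_*$ in probability.*

*Proof.* With probability tending to one no pilot group is exhausted, so we may use $\tilde U_{kj}$. Lemmas 2 and 3 give $\hat\lambda-\lambda(R)=O_p\{(bK_0)^{-1/2}\}$. By the triangle inequality, replacing $\hat\lambda$ with $\lambda(R)$ changes $\hat s(f)$ by $O_p(K_0^{-1/2})$, uniformly in $f$.

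After this replacement, $\hat s^2(f)$ is quadratic in $\theta$. Its coefficients are pilot means of products of
$$
\zeta_0=\sqrt b\,\tilde\xi_k(R,0),\qquad \zeta_l=\sqrt b\,A_k(e_l),\quad 1\le l\le d.
$$
The mean of $\zeta_0^2$ is consistent by uniform integrability. All $\mathbb E\zeta_l^2$ are uniformly bounded, and $|\zeta_l|\le6\sqrt b$ for $l\ge1$. Every other product therefore has variance $O(b)$. The largest error among their $O(d^2)$ means is $O_p(d\sqrt{b/K_0})$. Since $\sum_l|\theta_l|\le d$, their total contribution is
$$
O_p\big(d^3\sqrt{b/K_0}\big)=O_p\big(d^{7/2}b/\sqrt n\big)=o_p(1).
$$
With (12), this gives $\hat s(f)=\{1+o(1)\}\gamma\sigma(f/\gamma)+o_p(1)$ uniformly over the candidates.

Indicators from a generating algebra span a dense subspace of $L^2$ for every finite measure. Also
$$
\mathbb Ea_j(f_j)^2\le\int_0^\tau\mathbb E\{f_j^2\,\mathbb I(D_j>u)\}\,d\Lambda_j(u).
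$$
The infimum of $\sigma(f/\gamma)$ over the span of the $e_l$ is therefore $\sigma_*$. Each element of that span is eventually a candidate, which proves both claims. ∎

## C Proof of Theorem 2

**Lemma 5.** *For each $n$, let $\eta_1,\dots,\eta_K$ be i.i.d. with $|\eta_k|\le\kappa\to0$, $K\mathbb E\eta_1=O(1)$ and $K\mathbb E\eta_1^2\to1$. Define $\mathcal T(v)$ by (3) and (4), and put $W_k=\sum_{l\le k}\eta_l$. If $\kappa^{1/50}/v_n\to0$, then*
$$
\sup_{v_n\le v\le1-v_n}|\mathcal T(v)-W_K|\xrightarrow{p}0.
$$

*Proof.* The assumptions imply $K\kappa^2\ge1-o(1)$ and, by Kolmogorov's inequality, $\max_k|W_k|=O_p(1)$. Fix $x$, and set $P_0=\Phi(-x)$, $P_k=F_k(P_{k-1})$ and $q_k=1-k/K$.

*Step 1: $P_K-\mathbb I(W_K>x)\to0$ in probability.* Fix $\delta\in(0,1)$ and $\Gamma>|x|$. Put $k_\delta=\lfloor(1-\delta)K\rfloor$ and $y_k=\Phi^{-1}(P_k)$. While $k\le k_\delta$ and $|y_{k-1}|\le\Gamma$, the first term attains the minimum in (3) for large $n$. Taylor expansion of $\Phi^{-1}$ then gives
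$$
\sqrt{q_k}\,y_k-\sqrt{q_{k-1}}\,y_{k-1}
=\eta_k+\frac{y_{k-1}}{2\sqrt{q_{k-1}}}\Big(\eta_k^2-\frac1K\Big)+O\Big(|\eta_k|^3+\frac{|\eta_k|}K+\frac1{K^2}\Big).
$$
Sum up to $k_\delta$ or the first $k$ with $|y_k|>\Gamma$, whichever comes first. The middle terms form a martingale of variance $O(\kappa^2)$ plus a drift $O(|K\mathbb E\eta_1^2-1|)$. The remainders sum to $o_p(1)$. Thus $\sqrt{q_k}y_k=W_k-x+o_p(1)$ uniformly up to that time.

Since $\max_k|W_k|=O_p(1)$, the limiting probability of an early exit tends to zero as $\Gamma\to\infty$. Consequently,
$$
P_{k_\delta}=\Phi\{(W_{k_\delta}-x)/\sqrt\delta\}+o_p(1).
$$
Let $J=\mathbb I(W_{k_\delta}>x)$. The central limit theorem shows that $\mathbb E|P_{k_\delta}-J|$ and $\mathbb P\{J\ne\mathbb I(W_K>x)\}$ tend to zero when first $n\to\infty$ and then $\delta\to0$.

Given $\eta_1,\dots,\eta_{k_\delta}$, the quantity $|P_K-J|$ is affine in $P_K\in[0,1]$. Hence
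$$
\mathbb E|P_K-J|\le\mathbb E|P_{k_\delta}-J|+|\mathbb E\eta_1|\sum_{k>k_\delta}q_{k-1}^{-1/2}.
$$
The last term is $O(\sqrt\delta)+o(1)$, which completes Step 1.

*Step 2: $P_K\wedge(1-P_K)=o_p(v_n)$.* Let $h(p)=\sqrt{p(1-p)}$, so that $|h'|\le1/(2h)$ and $h''=-1/(4h^3)$. One step moves $p$ by at most $\{p\wedge(1-p)\}/2$, and along it $h^3$ at most doubles. With $w=g_k(p)/h(p)^2$, Taylor's theorem gives
$$
\frac{\mathbb Eh\{F_k(p)\}}{h(p)}
\le1+\frac{w|\mathbb E\eta_1|}2-\frac{w^2\mathbb E\eta_1^2}{16}
\le1+\frac{2(\mathbb E\eta_1)^2}{\mathbb E\eta_1^2}-\frac{w^2\mathbb E\eta_1^2}{32}.
$$
Here $(\mathbb E\eta_1)^2/\mathbb E\eta_1^2=O(1/K)$. Concavity gives $\phi\{\Phi^{-1}(p)\}\ge2\phi(0)\{p\wedge(1-p)\}$, so $w^2\ge\frac14\min(q_{k-1}^{-1},\kappa^{-2})$. Moreover,
$$
\frac1K\sum_k\min(q_{k-1}^{-1},\kappa^{-2})\ge2\log(1/\kappa)-O(1).
$$
Iteration yields $\mathbb Eh(P_K)=O(\kappa^{1/100})$. Therefore $P_K\wedge(1-P_K)\le2h(P_K)^2=O_p(\kappa^{1/50})$.

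*Step 3: conclusion.* We have $\mathcal T(v)\ge x$ if and only if $P_K\ge v$. By Steps 1 and 2, with probability tending to one this is equivalent to $W_K>x$, simultaneously for all $v\in[v_n,1-v_n]$. Apply this on an arbitrarily fine finite grid of $x$, and use tightness of $W_K$. ∎

*Proof of Theorem 2.* By (5) and (6), $\mathbb P(\mathcal E)\to1$, so we work with the tilde quantities. The main blocks are independent of the pilot. By Lemma 4, it suffices to treat deterministic sequences $(\hat f,\hat s)$ with $\sigma(\hat f/\gamma)\to\sigma_*$ and $\hat s\to\gamma\sigma_*$. Then $bK/n\to1$, $\kappa\asymp bL/\sqrt n\to0$, $v_n\to0$ and $\kappa^{1/50}/v_n\to0$.

Fix $t$, and let $r_n=R+t/\sqrt n$. We have
$$
\tilde\xi_k(r_n,\hat f)=\tilde\xi_k(R,\hat f)-\{\lambda(r_n)-\lambda(R)\}(\tilde U_{k0}+\tilde U_{k1}). \tag{13}
$$
Since $\lambda'(R)(U_0+U_1)=\gamma$, its mean is $\{-\gamma t+o(1)\}/\sqrt n$.

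By (11)–(13), $\sqrt b\,\tilde\xi_k(r_n,\hat f)-\gamma\mathbb G\chi^*\to0$ in $L^2$. Hence $b\tilde\xi_k(r_n,\hat f)^2$ is uniformly integrable, with mean tending to $\gamma^2\sigma_*^2$. Clipping preserves this limit because $\sqrt bL\to\infty$. Using (9) for the mean, we obtain
$$
K\mathbb E\tilde\eta_k(r_n)\to-t/\sigma_*,\qquad K\mathbb E\tilde\eta_k(r_n)^2\to1.
$$
In particular, $W=\sum_k\tilde\eta_k(R)\xrightarrow{d}N(0,1)$ by Lindeberg's theorem.

With probability at least $1-\Delta_n$, no burden in a slot exceeds $B$, and then nothing is clipped. Lemma 5, (13) and the law of large numbers give
$$
\sup_{v_n\le v\le1-v_n}\big|\tilde{\mathcal T}(R+t/\sqrt n,v)-(W-t/\sigma_*)\big|\xrightarrow{p}0. \tag{14}
$$
With probability tending to one, the estimating equation also gives
$$
\lambda(\hat R)-\lambda(R)=\frac{\hat sW}{\sqrt{bK}\,(\bar U_0+\bar U_1)}.
$$
Thus $\sqrt n(\hat R-R)=\sigma_*W+o_p(1)$.

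Since $\mathbb P(v_n\le V\le1-v_n)\to1$, (14) at $t=0$ proves the expansion of $\mathcal T(R,V)$. Finally, $z'\to z_{\alpha/2}$. Applying (14) on finite grids of $t$, and using monotonicity in $r$, places the endpoints of both intervals at $R+\sigma_*(W\pm z_{\alpha/2})/\sqrt n+o_p(n^{-1/2})$. ∎

## D Proofs of Proposition 1 and Theorem 3

*Proof of Proposition 1.* By truncation, the infimum defining $\sigma_*^2$ may be taken over square-integrable adjustments. Expanding the square shows that $f=(\beta^TX,0,0)$ gives $\sigma^2(f)=\sigma_{CL}^2$. This proves the inequalities.

Under the stronger independence assumption, each $a_j(\varrho)$ has mean zero given $(X,N_j^*,D_j)$. Hence
$$
\sigma^2(f)=\sum_j\frac1{\pi_j}\left[\operatorname{Var}\Big\{\frac{Y_j}{U_j}-f_*(X)\Big\}+\mathbb E\,a_j\Big(\frac{\rho_j}{U_jG_j}+f_j\Big)^2\right].
$$
The sum of the first terms is minimized by
$$
f_*=\pi_0\,\mathbb E(Y_1\mid X)/U_1+\pi_1\,\mathbb E(Y_0\mid X)/U_0.
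$$
For the second terms, the isometry gives
$$
\mathbb Ea_j(\varrho)^2=\int_0^\tau\operatorname{Var}\{\varrho(u)\mid D_j>u\}\,\mathbb P(D_j>u)\,G_j(u)\,d\Lambda_j(u).
$$
They are therefore minimized by $f_j=-\mathbb E\{\rho_j(u)\mid H_j(u),D_j>u\}/\{U_jG_j(u)\}$. Substitution gives (7). Using zero in place of this $f_j$ adds $\mathbb Ea_j(f_j)^2/\pi_j$, which is positive under the stated condition. ∎

*Proof of Theorem 3(a).* Take $b\sim\log^2n$, $B=\sqrt n/\log^3n$ and $d$ as in Section 3. Choose $\ell\to\infty$ with $\ell^5B_n=o(\sqrt n)$. Report the whole line for the finitely many $n$ at which the tuning is undefined or
$$
\max_j\max\{1/\ell,\ e^{-\ell K'b_j/n}\}>\alpha.
$$
Otherwise, check that $\mathcal E$ holds and that, among the slots of each arm:

1. no observed burden exceeds $B$;
2. at least $n/\ell$ patients have $T_i\ge\tau$;
3. the observed burdens sum to at least $n/\ell$.

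If all checks pass, widen $\mathcal I$ by $\ell^5B_n/n$ on each side. If any fails, report the whole line.

To prove honesty, put $U_j'=\mathbb E(Y_j\wedge B)$ and distinguish three cases.

Suppose first that $G_j(\tau)<\ell^{-2}$ or $U_j'<\ell^{-2}$ for some $j$. By Lemma 1 and Markov's inequality, the checks pass with probability at most $1/\ell\le\alpha$.

Suppose next that the first case fails but $\mathbb P(Y_j>B)>\ell^3/n$ for some $j$. By (C1), each slot of that arm shows a burden above $B$ with probability at least $\ell/n$. The checks pass with probability at most $e^{-\ell K'b_j/n}\le\alpha$.

In the remaining case, $0\le\log(U_j/U_j')\le\ell^5B_n/n$ for both arms. Thus $R'=\log(U_1'/U_0')$ is within $\ell^5B_n/n$ of $R$. When the checks pass, $\mathcal I$ equals the interval computed from the capped burdens $Y_j(\cdot)\wedge B$. By Section A, that interval misses $R'$ with probability at most $\alpha$. This proves honesty.

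Under a fixed law as in (a), the checks pass with probability tending to one, and $\Delta_n=0$ for large $n$. The widening is $o(n^{-1/2})$, so Theorem 2 gives the endpoints. ∎

*Proof of Theorem 3(b).* Suppose that $B_n\ge c\sqrt n$ along a subsequence, for some $c>0$. Modify the fixed law as follows. Independently for each patient, with probability $1/n$, replace $(N_1^*,D_1)$ by a fixed path with $D_1>\tau$ and burden $c\sqrt n$. The modified law satisfies (C1) and, for large $n$, the cap $B_n$. Its log ratio is $R+\{c/U_1+o(1)\}/\sqrt n$.

With probability $(1-1/n)^n\to e^{-1}$, no patient is modified. On that event the data have their original law. Honesty and the assumed expansion of the upper endpoint therefore imply
$$
2\Phi(-z_{\alpha/2})=\alpha\ge e^{-1}\,\Phi\Big(\frac c{U_1\sigma}-z_{\alpha/2}\Big).
$$
This fails for small $\alpha$, because $\Phi(t-z)/\Phi(-z)\to\infty$ as $z\to\infty$ for every $t>0$. ∎
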